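# Multi-Agent Patrolling over Large Regions: Sharp Convergence Rates and a Planar Barrier to Exponential Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the optimal cost of multi-agent patrolling approaches its Lagrangian bound when the patrolled region is large. The region has $I$ areas, each divided into $h$ sub-areas with their own controlled Markov dynamics, and an agent moves at most one area per time slot. Our bounds are uniform in $I$. Under explicit conditions on the relaxed solution, the gap per sub-area and slot is controlled on both sides by the ground-state energy of the random field Ising model on the map of the region. A polynomial-time policy attains the upper bound. Apart from a term of order $(Ih)^{-1/2}$, the gap is $\Theta(1/h)$ on trees, $\exp(-\Theta(h^{2/3}))$ on square and hexagonal maps, and $\exp(-\Theta(h))$ on three-dimensional grids. Our main result is that no planar map of bounded degree improves on the exponent $2/3$. The results hold for finite horizons and for the long-run average cost.

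## I. Introduction

Fleets of mobile sensors often watch regions much larger than the distance one sensor covers between two decisions. The places that need attention change at random, and an agent can respond only to those nearby. Fu, Wang and Chen [1] model this by a map of $I$ areas, each divided into $h$ sub-areas that evolve as restless bandit processes. They obtain a lower bound on the cost by imposing the movement constraints only in expectation. For a fixed map and every $\delta>0$, their Theorem 3 bounds the deviation from it by $e^{-sh}+\delta$. Since $s$ and the range of $h$ depend on $\delta$, this gives no rate for the expected cost. It also leaves out large regions: with $I$ fixed, an agent crosses the whole map in a bounded number of slots.

This paper finds the rate in $h$ uniformly in the number of areas. Whether it is exponential turns out to depend on the geometry of the map.

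The relaxation goes back to Whittle [2]. With a fixed number of constraints, the gap per process is at most of order $h^{-1/2}$ for finite horizons [3] and, under mixing conditions, for the average cost [4]. Non-degeneracy conditions improve this to $O(1/h)$, and to an exponential rate when rounding is exact [5]–[8]. Without non-degeneracy, the order $h^{-1/2}$ cannot be improved in general [5], although deviations of a fixed size have exponentially small probability [9]. In a large patrol region the number of constraints grows with $I$, and these results do not identify the rate.

Dependence on dimension is familiar in the matching of random points. Leighton and Shor [10] found the factor $(\log n)^{3/4}$ in planar bottleneck matching, and Shor and Yukich [11] treated higher dimensions. Kanoria [12] studied matching distances with dynamic arrivals. Ding and Wirth [13], drawing on Talagrand [14], showed that the planar exponent also governs the random field Ising model on $\mathbb Z^2$. Our exponent $2/3$ comes from their estimate, which we use as a cited input.

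We make three contributions. First, we bound the patrol gap on an arbitrary map, from above and below, by one static function of the map (Theorem 1). Second, we prove that every planar graph of bounded degree obeys the lower bound of the square lattice for this function (Theorem 2). The proof transfers the lattice estimate through a circle packing. Third, we obtain the following rates (Theorem 3).

| Map of bounded degree | Gap, apart from a term of order $(Ih)^{-1/2}$ |
|---|---|
| any connected map | $O(1/h)$ |
| trees, including corridors | $\Theta(1/h)$ |
| any planar map | at least $\exp(-Ch^{2/3})$ |
| square and hexagonal maps | $\exp(-\Theta(h^{2/3}))$ |
| three-dimensional grids | $\exp(-\Theta(h))$ |

The upper bounds assume that the relaxed solution keeps a fixed fraction of each area occupied by agents that stay in that area. They need no non-degeneracy, and all sub-areas may differ. The lower bounds hold for every policy. They assume that the demand for visits fluctuates and that few sub-areas are indifferent to a visit.

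Section II describes the model and Section III its relaxation. Section IV gives the policy, Section V the main results, and Section VI the conclusions. Proofs are in the appendices.

## II. Model

Write $[n]=\{1,\dots,n\}$. The *map* is a connected graph $G$ on $[I]$ with maximum degree at most $d$. Let $\mathscr B_i$ consist of area $i$ and its neighbours. For $A\subset[I]$, let $\partial A$ be the set of edges with exactly one end in $A$, and put $z(A)=\sum_{i\in A}z_i$. A *flow* assigns numbers $F_{ij}=-F_{ji}$ to adjacent pairs, and $(\operatorname{div}F)_i=\sum_jF_{ij}$.

Area $i$ contains the sub-areas $v=(i,k)$, $k\in[h]$. In slot $t\in[T]$, sub-area $v$ has an observed state $S_v(t)$ in a finite set. The action $a_v(t)\in\{0,1\}$ indicates whether an agent visits it, and no two agents share a sub-area. The sub-area incurs the cost $c_{v,t}(S_v(t),a_v(t))\in[0,1]$ and changes state according to a kernel $P_{v,t}(\cdot\mid S_v(t),a_v(t))$. Initial states are independent, and transitions are conditionally independent given the past.

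Let $Y_i(t)=\sum_ka_{i,k}(t)$. The initial counts $Y_i(0)\in\{0,\dots,h\}$ are given, with sum $M$. An agent in area $i$ can move to any sub-area of an area in $\mathscr B_i$. Thus there must be integers $y_{ij}(t)\ge0$ with

$$\sum_{j\in\mathscr B_i}y_{ij}(t)=Y_i(t-1),\qquad \sum_{j\in\mathscr B_i}y_{ji}(t)=Y_i(t).\tag{1}$$

A *policy* is a possibly randomized, history-dependent rule that always satisfies (1). With $N=TIh$, its normalized cost is

$$\Gamma^\phi=\frac1N\sum_{v,t}\mathbb E\,c_{v,t}(S_v(t),a_v(t)).$$

This is the scaled patrol problem of [1], with given initial counts and with sub-areas allowed to differ. Agent types do not interact in [1], so we consider one type.

## III. Lagrangian Relaxation

### A. The Relaxed Problem and Its Indices

Let $\mathscr M$ be the set of trajectories $m=(m_i(t))$ with $m(0)=Y(0)$ that satisfy (1) with real numbers $f_{ij}(t)\ge0$ in place of $y_{ij}(t)$. Let $x_{v,t}(s,a)$ range over the state-action probabilities consistent with the initial law and the kernels of $v$. The *relaxed problem* is the linear program

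$$N\Gamma^{\rm rel}=\min\sum_{v,t,s,a}c_{v,t}(s,a)x_{v,t}(s,a)\quad\text{subject to}\quad\sum_{k,s}x_{(i,k),t}(s,1)=m_i(t),\quad m\in\mathscr M.\tag{2}$$

Every policy gives a feasible point. Hence its *gap* $\Delta^\phi=\Gamma^\phi-\Gamma^{\rm rel}$ is non-negative and bounds its suboptimality.

Fix an optimal solution $(x^*,m,f)$ and optimal multipliers $\lambda_{i,t}$ for the equalities in (2). For $v$ in area $i$, set $V_{v,T+1}=0$ and

$$Q_{v,t}(s,a)=c_{v,t}(s,a)+\lambda_{i,t}a+\sum_{s'}P_{v,t}(s'\mid s,a)V_{v,t+1}(s'),\qquad V_{v,t}(s)=\min_aQ_{v,t}(s,a).$$

The *reduced cost* is $\delta_{v,t}(s,a)=Q_{v,t}(s,a)-V_{v,t}(s)$, and the *index* is $\eta_{v,t}(s)=Q_{v,t}(s,1)-Q_{v,t}(s,0)$.

**Lemma 1.** *Every feasible point $x$ of (2) satisfies $\sum cx-N\Gamma^{\rm rel}\ge\sum\delta x$, where the sums run over $v,t,s,a$.*

Appendix A contains the proof. In particular, $\delta$ vanishes on the support of $x^*$.

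For $\gamma>0$, let $\beta(\gamma)$ be the fraction of pairs $(v,t)$ that have a state $s$ with $|\eta_{v,t}(s)|<\gamma$. It measures how much of the region can be nearly indifferent to a visit.

### B. The Reference Process

The *relaxed rule* $\pi_{v,t}(s,U)$ uses a uniform random variable $U$ to choose an action with probability proportional to $x^*_{v,t}(s,\cdot)$. If this vector is zero, it chooses a minimizer of $\delta_{v,t}(s,\cdot)$.

To any policy we attach a *reference process* $(\bar S_v,\bar a_v)$. Put $\bar S_v(1)=S_v(1)$ and $\bar a_v(t)=\pi_{v,t}(\bar S_v(t),U_v(t))$, with fresh independent variables $U_v(t)$. After observing $S_v(t+1)$, draw $\bar S_v(t+1)$ so that the pair follows a fixed maximal coupling of the two transition laws, independently over $v$.

Whatever the policy, the reference processes of different sub-areas are independent and have marginals $x^*$. Define the *demand*

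$$X_i(t)=\sum_k\bar a_{i,k}(t),\qquad X(0)=Y(0).$$

Then $\mathbb EX(t)=m(t)$.

Consider two ways of prescribing the real action:

- *imitation*, $b_v(t)=\bar a_v(t)$;
- *feedback*, $b_v(t)=\pi_{v,t}(S_v(t),U_v(t))$.

If either prescription is followed, equal real and reference states remain equal. The *synchronization time* $\tau$ is the largest expected number of remaining slots with $S_v\ne\bar S_v$ when a prescription is followed. The maximum is over both prescriptions and all sub-areas, starting slots and pairs of starting states. Always $\tau\le T$. If any two transition laws of a sub-area in the same slot overlap in mass at least $p$, then $\tau\le1/p$ for every $T$.

**Lemma 2.** *For every policy and either prescription,*

$$\sum_{v,t}\mathbb P\{(S_v(t),a_v(t))\ne(\bar S_v(t),\bar a_v(t))\}\le(1+\tau)\sum_{v,t}\mathbb P\{a_v(t)\ne b_v(t)\}.$$

The proof is in Appendix A. Imitating a simulated process, and charging each departure for its synchronization time, is an idea of Hong, Xie, Chen and Wang [15].

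We use two conditions, with a constant $\theta\in(0,1]$.

- **(C1) Slack.** $f_{ii}(t)\ge\theta h$ for all $i,t$.
- **(C2) Fluctuation.** $\operatorname{Var}(X_i(t)-X_i(t-1))\ge\theta h$ for all $i,t$.

**Example 1.** Let $S_v\in\{0,1\}$ indicate an open incident, and let $c(s,a)=s(1-a)$. An unvisited incident stays open. In every other case the next state is Bernoulli with parameter $q_v\in[1/4,3/4]$, as is the initial state. Suppose $Y_i(0)=\sum_kq_{i,k}$.

The relaxed solution visits exactly the open incidents, has $f_{ii}(t)=Y_i(0)$, and costs zero. The multipliers $\lambda\equiv1/2$ are optimal, with $V_{v,t}(s)=(s+q_v(T-t))/2$ and $|\eta|\ge1/2$. On every map and for every $T$, both conditions hold with $\theta=1/6$, and we have $\tau\le4$ and $\beta(1/2)=0$.

## IV. Scheduling Policy and Computational Complexity

### A. The Bounded-Displacement Policy

For $z\in\mathbb R^I$ and $K\ge0$, define

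$$D_K(z)=\min_{\|F\|_\infty\le K}\|z-\operatorname{div}F\|_1.\tag{3}$$

This is the part of the imbalance $z$ that cannot be cancelled when each edge carries at most $K$ units.

Assume (C1) and $h\ge6d/\theta$, and put $K_0=\lfloor\theta h/d\rfloor-1$. Number the areas in depth-first order along a spanning tree, and round the relaxed counts by

$$\hat m_i(t)=\Big\lfloor\sum_{j\le i}m_j(t)\Big\rfloor-\Big\lfloor\sum_{j<i}m_j(t)\Big\rfloor.$$

In slot $t$, the *bounded-displacement* (BD) policy takes three steps.

1. Update the reference process and compute $X(t)$.
2. Among integer flows with $\|F\|_\infty\le K_0$, minimize $\|\hat m(t)-\operatorname{div}F-X(t)\|_1$. Break ties by minimizing $\sum|F_{ij}|$. Set $Y(t)=\hat m(t)-\operatorname{div}F$.
3. Move the agents to obtain the counts $Y(t)$. In area $i$, visit a set of sub-areas that contains, or is contained in, $\{k:\bar a_{i,k}(t)=1\}$.

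**Proposition 1.** *The BD policy is feasible, and in every slot*

$$|\{v:a_v(t)\ne\bar a_v(t)\}|\le D_{\theta h/(2d)}(X(t)-m(t)).\tag{4}$$

Appendix B contains the proof. Step 2 does not use the previous positions. Every configuration it can produce is reachable from every configuration it could have produced one slot earlier, so positioning errors do not accumulate. A long transfer takes only one slot, because the agents along its route all shift at once.

### B. Computational Complexity

The linear program (2) is solved once. Each slot then needs $O(Ih)$ sampling operations, one minimum-cost flow and one transportation problem. Both networks have $O(I)$ nodes and $O(dI)$ arcs. The total work is polynomial in $I$, $h$, $T$ and the sizes of the state spaces.

## V. Convergence Rates

Below, $c,C,h_0$ denote positive constants whose values may change between statements. They depend only on $d$, $\theta$, an upper bound on $\tau$, and the constant $\kappa$ introduced later.

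### A. Reduction to the Map

Linear programming duality gives

$$D_K(z)=\max_{\sigma\in[-1,1]^I}\Big[\langle z,\sigma\rangle-K\sum_{\text{edges }ij}|\sigma_i-\sigma_j|\Big].$$

Averaging over the level sets of $\sigma$ shows that a sign vector attains the maximum. Therefore

$$D_K(z)=\max_{A\subset[I]}\big[2z(A)-z([I])-2K|\partial A|\big].\tag{5}$$

Let $g$ have independent standard normal coordinates, and define

$$\mathcal E_G(K)=\frac1I\,\mathbb ED_K(g)=\frac2I\,\mathbb E\max_A\big[g(A)-K|\partial A|\big].\tag{6}$$

This is the amount per vertex by which the field $g$ lowers the expected ground-state energy of the Ising model on $G$ with coupling $K$.

**Theorem 1 (Reduction).**

*(i) Under (C1), if $h\ge6d/\theta$, then*

$$\Delta^{\rm BD}\le\frac{2(1+\tau)}{\sqrt h}\,\mathcal E_G\Big(\frac{\theta\sqrt h}{4d}\Big).$$

*(ii) Under (C2), every policy $\phi$ and every $\gamma>0$ satisfy*

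$$\Delta^\phi\ge\gamma\Big[\frac c{\sqrt h}\Big(\mathcal E_G(C\sqrt h)-e^{-\theta h/8}\Big)-\beta(\gamma)\Big].$$

The proof is in Appendix C. It remains to estimate $\mathcal E_G$, which involves neither the horizon nor the dynamics.

### B. Planar and Other Maps

**Theorem 2 (Planar Barrier).** *There is an absolute constant $C_0$ such that every finite planar graph $G$ of maximum degree at most $d$ satisfies*

$$\mathcal E_G(K)\ge\exp\big(-C_0(dK)^{4/3}\big)\qquad(K\ge1).$$

Appendix D contains the proof. The bound does not depend on the size of $G$, and it requires no regularity of the shapes or sizes of the areas.

Call $G$ *grid-like* with constant $\kappa\ge1$ if the following holds. All but at most $\kappa\sqrt I$ areas can be identified with the vertices of a square grid, and grid neighbours can be joined by paths in $G$ that use each edge at most $\kappa$ times in total. Square grids and rhombic pieces of the hexagonal tiling are planar and grid-like with $\kappa=1$. A *cubic grid* is the nearest-neighbour graph on $[\ell]^3$.

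**Proposition 2.** *Let $K\ge1$.*

- *(a) Every connected map has $\mathcal E_G(K)\le I^{-1/2}+2/K$.*
- *(b) Every tree has $\mathcal E_G(K)\ge c/K$.*
- *(c) Every grid-like map has $\mathcal E_G(K)\le CI^{-1/2}+C\exp(-cK^{4/3})$.*
- *(d) Every cubic grid has $\mathcal E_G(K)\le I^{-1/2}+C\exp(-cK^2)$.*

The proof is in Appendix E.

**Theorem 3 (Sharp Rates).** *Let $h\ge h_0$, with $I$ and $T$ arbitrary. Under (C1),*

$$\Delta^{\rm BD}\le\frac C{\sqrt{Ih}}+\begin{cases}C/h&\text{on every connected map},\\ \exp(-ch^{2/3})&\text{on every grid-like map},\\ \exp(-ch)&\text{on every cubic grid}.\end{cases}$$

*Under (C2), every policy $\phi$ and every $\gamma>0$ satisfy*

$$\Delta^\phi\ge\gamma\Big[\frac c{\sqrt{Ih}}+R-\beta(\gamma)\Big],\qquad R=\begin{cases}c/h&\text{on every tree},\\ \exp(-Ch^{2/3})&\text{on every planar map},\\ \exp(-Ch)&\text{on every cubic grid}.\end{cases}$$

Appendix F contains the proof. When $\beta(\gamma)=0$ for a fixed $\gamma$, as in Example 1, these are the rates listed in the introduction.

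The term $(Ih)^{-1/2}$ reflects fluctuations of the total demand, which even unrestricted travel cannot remove. The gap falls to this order when $h$ reaches order $I$ on trees, $(\log I)^{3/2}$ on planar grid-like maps, and $\log I$ on cubic grids.

The planar exponent does not require the indices to be bounded away from zero. Suppose only that $\beta(\gamma)\le C'\gamma+o(1)$ for each $\gamma$ as $I\to\infty$. Choosing $\gamma=R/(2C')$ gives $\Delta^\phi\ge R^2/(4C')-o(1)$, which again has exponent $2/3$.

### C. Persistent Patrolling

Suppose that costs and kernels do not depend on time, and measure policies by $\limsup_{T\to\infty}\Gamma^\phi$. Replace (2) by Whittle's stationary relaxation. It minimizes $(Ih)^{-1}\sum c_vx_v$ over invariant state-action distributions $x_v$ with $\sum_{v,s}x_v(s,1)=M$, and it does not involve the map.

Its optimal dual variables $\lambda,\rho_v,u_v$ give the reduced costs

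$$\delta_v(s,a)=c_v(s,a)+\lambda a+\sum_{s'}P_v(s'\mid s,a)u_v(s')-u_v(s)-\rho_v\ge0$$

and the indices $\eta_v(s)=\delta_v(s,1)-\delta_v(s,0)$. Start the reference processes independently in their stationary laws. Define $\tau$ over the infinite horizon, and assume it is finite. Put $f_{ii}=m_i$, so that (C1) says only that each area receives at least $\theta h$ visits per slot on average. Require (C2) for $t\ge2$.

**Corollary 1.** *With these conventions, Theorems 1 and 3 hold for the long-run average cost from any initial positions. The BD policy begins by moving the agents to the counts $\hat m$.*

The proof is in Appendix F.

## VI. Conclusions

Under (C1), (C2) and a margin on the indices, the geometry of a large patrol region determines the accuracy of its Lagrangian bound. Convergence is exponential in three dimensions. On planar maps the best possible rate is $\exp(-\Theta(h^{2/3}))$, and the BD policy attains it on square and hexagonal maps.

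The constants in the exponents are not matched, and the upper bounds do not cover relaxed solutions without slack. The lower bounds concern the gap to the relaxation, which is the quantity bounded in [1]. They leave open whether an efficient policy can approach the true optimum faster than the relaxation does.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* By linear programming duality,

$$N\Gamma^{\rm rel}=\sum_v\mathbb EV_{v,1}(S_v(1))-\max_{m'\in\mathscr M}\langle\lambda,m'\rangle.$$

For a feasible point $(x,m')$, the value functions in the definition of $\delta$ telescope. This gives

$$\sum cx=\sum_v\mathbb EV_{v,1}(S_v(1))-\langle\lambda,m'\rangle+\sum\delta x.$$

Subtract the first identity from the second. ∎

*Proof of Lemma 2.* Fix $v$ and a prescription. Let $W_t(s,\bar s)\in[0,\tau]$ be the expected number of slots from $t$ onward with unequal states when the prescription is followed. Write $W_t$ for its value at $(S_v(t),\bar S_v(t))$.

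Using $a_v(t)$ instead of $b_v(t)$ changes the conditional mean of $W_{t+1}$ by at most $\tau$. Hence

$$\mathbb EW_{t+1}\le\mathbb EW_t-\mathbb P\{S_v(t)\ne\bar S_v(t)\}+\tau\,\mathbb P\{a_v(t)\ne b_v(t)\}.$$

Sum over $t$, using $W_1=0$ and $W_{T+1}\ge0$. Finally, if the states agree and $a_v(t)=b_v(t)$, then the actions agree too. ∎

## Appendix B: Proof of Proposition 1

By (3), $D_K$ is even, convex, non-increasing in $K$, and 1-Lipschitz in $\|\cdot\|_1$. For $b>0$ it also satisfies

$$D_{bK}(bz)=bD_K(z),\qquad D_{K+K'}(z+z')\le D_K(z)+D_{K'}(z'),\qquad D_K(z)\ge|z([I])|.\tag{7}$$

*Rounding.* Each $\hat m_i(t)$ is the floor or the ceiling of $m_i(t)$, so it lies in $[0,h]$. Both vectors sum to $M$. The descendants of any vertex, together with that vertex, form an interval in depth-first order. Thus $m(t)-\hat m(t)$ has sum of absolute value below one on each such subtree. Placing that sum on the edge to the parent gives

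$$m(t)-\hat m(t)=\operatorname{div}F^0,\qquad\|F^0\|_\infty\le1.\tag{8}$$

*The counts lie in $[0,h]$.* By the tie-breaking rule, the flow in Step 2 has no directed cycle. It therefore decomposes into unit paths from areas with $Y_i<\hat m_i$ to areas with $Y_i>\hat m_i$.

If $Y_i>h$, delete one path ending at $i$. The term $|Y_i-X_i|$ falls by one, the term at the other end rises by at most one, and $\sum|F_{ij}|$ falls. This contradicts the choice of $F$. If $Y_i<0$, delete a path starting at $i$ and argue in the same way.

*The counts are reachable.* By (8),

$$Y(t-1)=m(t-1)-\operatorname{div}F,\qquad Y(t)=m(t)-\operatorname{div}F',$$

for flows $F,F'$ bounded by $K_0+1\le\theta h/d$. For $t=1$, take $F=0$. For neighbours $j$ of $i$, set

$$y_{ij}=f_{ij}(t)+(F'_{ij}-F_{ij})^+,\qquad y_{ii}=f_{ii}(t)-\sum_{j\in\mathscr B_i\setminus\{i\}}\max(F_{ij},F'_{ij}).$$

These numbers are non-negative by (C1). Their $i$th row sum is $m_i(t-1)-\sum_jF_{ij}$, and their $i$th column sum is $m_i(t)-\sum_jF'_{ij}$. So they satisfy (1). A feasible transportation problem with integer marginals has an integer solution.

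*The number of departures.* The flow problem in Step 2 has integer data, so its integer and real optima agree. By Step 3, the left side of (4) equals

$$\|Y(t)-X(t)\|_1=D_{K_0}(\hat m(t)-X(t)).$$

By (7) and (8), this is at most $D_{K_0-1}(X(t)-m(t))$. Finally, $K_0-1\ge\theta h/d-3\ge\theta h/(2d)$. ∎

## Appendix C: Proof of Theorem 1

Write $U\preceq V$ if $\mathbb E\Phi(U)\le\mathbb E\Phi(V)$ for every convex $\Phi$, and let $\varepsilon$ be a fair random sign. We use the following standard facts [16, Ch. 3].

- The order is preserved by independent sums. It also passes from the coordinates to convex functions of vectors with independent coordinates.
- A centred variable $U$ in $[-1,1]$ satisfies $U\preceq\varepsilon$.
- A symmetric variable $U$ satisfies $(\mathbb E|U|)\varepsilon\preceq U$.
- A centred variable $U$ satisfies $bU\preceq U$ for $0\le b\le1$.
- For symmetric variables, $U\preceq V$ if and only if $\mathbb E(U-u)^+\le\mathbb E(V-u)^+$ for all $u\ge0$.

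*Proof of (i).* Each centred indicator $\bar a_v(t)-\mathbb E\bar a_v(t)$ is dominated by $\varepsilon$, and $\varepsilon$ is dominated by twice a standard normal variable. Hence $X_i(t)-m_i(t)\preceq2\sqrt h\,g_i$, and

$$\mathbb ED_{\theta h/(2d)}(X(t)-m(t))\le2\sqrt h\,I\,\mathcal E_G\big(\theta\sqrt h/(4d)\big).$$

The reference process has total expected cost $N\Gamma^{\rm rel}$, and each cost lies in $[0,1]$. Apply Proposition 1 and Lemma 2 with the imitation prescription. ∎

The lower bound needs a comparison in the other direction.

**Lemma 3.** *Let $V=n^{-1/2}(\varepsilon_1+\dots+\varepsilon_n)$ with independent signs. Let $U=g_1\mathbf 1\{|g_1|\le\sqrt n\}/200$. Then $U\preceq V$.*

*Proof.* A sum of $r$ signs has fourth moment at most $3r^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt r/2$ with probability at least $3/32>e^{-3}$.

For an integer $1\le k\le n$, divide the signs into $k$ groups of size at least $n/(2k)$. This gives $\mathbb P\{V\ge\sqrt k/3\}\ge e^{-3k}$. For $0\le u\le\sqrt n/6$, take $k=\max(1,\lceil36u^2\rceil)$. Then

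$$\mathbb E(V-u)^+\ge\tfrac16e^{-3-108u^2}\ge\tfrac1{200}e^{-20000u^2}\ge\mathbb E(U-u)^+.$$

For larger $u$, the last expectation is zero. ∎

*Proof of (ii).* Fix a policy and use the feedback prescription. If $a_v(t)\ne b_v(t)$, the action taken has reduced cost at least $|\eta_{v,t}(S_v(t))|$. Lemma 1 therefore gives

$$\sum_{v,t}\mathbb P\{a_v(t)\ne b_v(t)\}\le N\big(\beta(\gamma)+\Delta^\phi/\gamma\big).$$

By (1), $Y(t-1)-Y(t)$ is the divergence of the flow $y_{ij}(t)-y_{ji}(t)$, which is bounded by $h$. With $\xi(t)=X(t)-X(t-1)$, it follows that

$$D_h(\xi(t))\le\|X(t)-Y(t)\|_1+\|X(t-1)-Y(t-1)\|_1.$$

Lemma 2 now yields

$$\sum_t\mathbb ED_h(\xi(t))\le2(1+\tau)N\big(\beta(\gamma)+\Delta^\phi/\gamma\big).\tag{9}$$

Fix $t$, and let $\xi'$ be an independent copy of $\xi=\xi(t)$. By (7), $\mathbb ED_{2h}(\xi-\xi')\le2\,\mathbb ED_h(\xi)$. We can write $\xi_i-\xi'_i=\sum_k\zeta_{i,k}$ with independent symmetric variables satisfying $|\zeta_{i,k}|\le2$.

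Condition (C2) gives $\sum_k\mathbb E\zeta_{i,k}^2\ge2\theta h$, and hence $\sum_k\mathbb E|\zeta_{i,k}|\ge\theta h$. So at least $n=\lceil\theta h/4\rceil$ of these variables have $\mathbb E|\zeta_{i,k}|\ge\theta/2$.

Let the $Z_i$ be independent, each equal to $\theta/2$ times a sum of $n$ independent signs. Then $Z_i\preceq\xi_i-\xi_i'$, and (9) gives

$$\Delta^\phi\ge\gamma\Big[\frac{\mathbb ED_{2h}(Z)}{4(1+\tau)Ih}-\beta(\gamma)\Big].\tag{10}$$

Put $b=\theta^{3/2}\sqrt h/800$. By Lemma 3, $bg_i\mathbf 1\{|g_i|\le\sqrt n\}\preceq Z_i$. Since $\mathbb E|g_i|\mathbf 1\{|g_i|>\sqrt n\}\le e^{-n/2}$, the Lipschitz property gives

$$\mathbb ED_{2h}(Z)\ge bI\big(\mathcal E_G(2h/b)-e^{-\theta h/8}\big).$$

Substitute this in (10). ∎

## Appendix D: Proof of Theorem 2

We use two published results.

**Lattice estimate** ([13, Theorem 1.6, Proposition 2.2 and (11)]). *Let $\Lambda_L=[-L,L]^2\cap\mathbb Z^2$ with $L\ge3$, and take edge boundaries in $\mathbb Z^2$. There are absolute constants $c_1,C_1>0$ such that, for all $u>0$,*

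$$\mathbb E\max_{\emptyset\ne A\subset\Lambda_L}\frac{g(A)}{|\partial A|}\ge c_1(\log L)^{3/4},\tag{11}$$

$$\mathbb P\Big\{\max_{\emptyset\ne A\subset\Lambda_L}\frac{|g(A)|}{|\partial A|}>C_1(\log L)^{3/4}+u\Big\}\le2e^{-u^2/2}.\tag{12}$$

These are stated in [13] for connected sets. They extend to all sets because $g(A)$ and $|\partial A|$ add over components.

**Circle packing theorem** (Koebe [17]). *The vertices of a finite planar graph can be represented by closed disks with disjoint interiors so that adjacent vertices have tangent disks.*

Fix $d$ and $K$. For a graph $H$ with $n$ vertices, put

$$\Psi(H)=\mathbb E\max_A\big[g(A)-K|\partial_HA|\big].$$

Choosing the better of the empty set and the full set gives

$$\Psi(H)\ge\sqrt{n/(2\pi)}\ge\sqrt n/3.\tag{13}$$

For a vertex set $W$, taking the union of optimal sets on its two sides gives

$$\Psi(H)\ge\Psi(H[W])+\Psi(H-W)-K|\partial_HW|.\tag{14}$$

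By (11), choose $L$ so that its left side is at least $2dK+1$ and

$$w:=2L+1\le\exp\big(C_2(dK)^{4/3}\big),$$

with $C_2$ absolute. Let $\Omega\subset\Lambda_L$ maximize $g(A)-2dK|\partial A|$, the empty set being allowed. Then

$$\mathbb E\big[g(\Omega)-2dK|\partial\Omega|\big]\ge1.\tag{15}$$

The next lemma transfers this gain from the lattice to a packing of small disks.

**Lemma 4.** *Let $H$ have maximum degree at most $d$ and a circle packing with radii $r_i\le r$. Then*

$$\Psi(H)\ge\frac{\sum_ir_i}{2rw^2}.$$

*Proof.* Tile the plane by square cells of side $r$, grouped into blocks of $w\times w$ cells. Shift the tiling by a uniform vector in $[0,wr)^2$, independent of $g$.

The disks centred in a cell $z$ lie in a square of side $3r$. Comparing areas gives $\sum_{i\in z}(r_i/2r)^2\le9/(4\pi)<1$. Using additional independent standard normal variables $g'_z$, define

$$\tilde g_z=\sum_{i\in z}\frac{r_i}{2r}\,g_i+\Big(1-\sum_{i\in z}\frac{r_i^2}{4r^2}\Big)^{1/2}g'_z.$$

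Given the shift, the $\tilde g_z$ are independent standard normal variables. Moreover, $\mathbb E[g_i\mid\tilde g,\text{shift}]=(r_i/2r)\tilde g_z$ for $i\in z$.

In each block, select the cells of the maximizer $\Omega$ for the field $\tilde g$. Let $A$ be the set of vertices whose centres lie in selected cells. The cell of a given centre has a uniform position in its block, so

$$\mathbb E\,g(A)=\sum_i\frac{r_i}{2r}\cdot\frac{\mathbb E\,g(\Omega)}{w^2}.\tag{16}$$

For an edge $ij$, join the two centres by a horizontal segment followed by a vertical one. Each has length at most $r_i+r_j$. If $ij\in\partial_HA$, this path crosses a cell side corresponding to an edge of $\partial\Omega$ in some block.

Consider one cell side together with its translates to all blocks. Under the random shift, a perpendicular segment of length $x$ crosses this family $x/(rw^2)$ times on average. The law of each block's maximizer does not depend on the shift. Consequently,

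$$\mathbb P\{ij\in\partial_HA\}\le\frac{(r_i+r_j)\,\mathbb E|\partial\Omega|}{rw^2},\qquad\mathbb E|\partial_HA|\le\frac{d\sum_ir_i}{rw^2}\,\mathbb E|\partial\Omega|.$$

Combine this with (15) and (16). ∎

If the radii have a small sum, Lemma 4 gives little, but the graph then has a very small cut. The next lemma makes this precise. Its cut is the random-circle separator of [18], in the form given by Har-Peled [19]. Put $B=84dK$.

**Lemma 5.** *Let $H$ be planar, with $n>10$ vertices and maximum degree at most $d$. There is a vertex set $W$ with $n/10\le|W|\le9n/10$ and $K|\partial_HW|\le B\sqrt n$, such that*

$$K|\partial_HW|\le Bn^{2/5}\qquad\text{or}\qquad\Psi(H)\ge\frac{n^{3/5}}{2w^2}-B\sqrt n.\tag{17}$$

*Proof.* Take a circle packing. Normalize it so that the unit disk is a smallest closed disk containing at least $n/10$ centres. Let $W_s$ be the set of vertices centred within distance $s$ of the origin. The disk of radius two is covered by nine disks of radius less than one. Thus $n/10\le|W_s|\le9n/10$ for $s\in[1,2]$.

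Put $r=n^{-1/5}$, and call a disk *small* if its radius is at most $r$. Every other disk that meets the disk of radius four contains a disk of radius $r$ lying within radius six. There are therefore at most $36n^{2/5}$ such disks.

Let $J_p$ be the sum of the radii of the small disks centred within distance $p$. Comparing areas and using the Cauchy–Schwarz inequality gives $J_3\le J_5\le6\sqrt n$.

Each edge of $\partial_HW_s$ has an end whose disk meets the circle of radius $s$. A disk of radius $r_i$ meets this circle for a set of values of $s$ of length at most $2r_i$. By averaging, there are $s\in[1,2]$ and $s'\in[3,4]$ with

$$|\partial_HW_s|\le d(2J_3+36n^{2/5}),\qquad|\partial_HW_{s'}|\le d(2J_5+36n^{2/5}).$$

Both quantities are at most $48d\sqrt n$. Take $W=W_s$. If $J_3\le n^{2/5}$, the first alternative holds.

Otherwise, let $W'$ consist of the vertices of $W_{s'}$ with small disks. Then $|\partial_HW'|\le84d\sqrt n$. By Lemma 4,

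$$\Psi(H[W'])\ge\frac{J_3}{2rw^2}\ge\frac{n^{3/5}}{2w^2}.$$

Inequality (14) gives the second alternative. ∎

*Proof of Theorem 2.* We use two inductions over planar graphs of maximum degree at most $d$. Put $\mu=20Bw^2$. The first claim is

$$\Psi(H)\ge\frac{n^{3/5}}{3\mu}.\tag{18}$$

For $n\le\mu^{10}$, this follows from (13). For larger $n$, apply Lemma 5. In its second alternative, $B\sqrt n\le n^{3/5}/(20w^2)$, which gives (18).

In its first alternative, use $x^{3/5}+(1-x)^{3/5}\ge1.18$ for $x\in[0.1,0.9]$. By (14) and induction,

$$\Psi(H)\ge1.18\,\frac{n^{3/5}}{3\mu}-Bn^{2/5}.$$

Since $Bn^{2/5}\le Bn^{3/5}/\mu^2\le0.15\,n^{3/5}/(3\mu)$, this proves (18).

Now put $n_1=(24B\mu)^{10}$ and $\omega=1/(3\sqrt{n_1})$. The second claim is

$$\Psi(H)\ge\omega n+4B\sqrt n\qquad(n\ge n_1).\tag{19}$$

For $n_1\le n\le10n_1$, (18) gives $\Psi(H)\ge8B\sqrt n$, while $\omega n\le2\sqrt n$. For $n>10n_1$, both sides of the cut in Lemma 5 have at least $n_1$ vertices. Since $\sqrt x+\sqrt{1-x}\ge1.25$ on $[0.1,0.9]$, induction and (14) give

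$$\Psi(H)\ge\omega n+5B\sqrt n-B\sqrt n.$$

This proves (19).

For $n<n_1$, (13) already gives $\Psi(H)\ge\omega n$. Hence $\mathcal E_G(K)=2\Psi(G)/I\ge2\omega$ for every $I$. Finally, $1/\omega$ is a fixed polynomial in $dK$ and $w$. ∎

## Appendix E: Proof of Proposition 2

*(a)* Walk around a spanning tree, traversing each edge at most twice, and carry a running sum. At the first visit to $i$, add $g_i$ to it. Whenever its absolute value exceeds $K/2$, leave it at the current vertex and restart from zero.

The amounts carried define a flow bounded by $K$. The residual $g-\operatorname{div}F$ consists of the amounts $s_1,s_2,\dots$ left on the way and the final remainder $s_*$. Each new vertex adds one to the expected sum of their squares, so $\mathbb E[\sum_js_j^2+s_*^2]=I$. Since $|s_j|\le2s_j^2/K$, we obtain $\mathbb ED_K(g)\le2I/K+\sqrt I$.

*(b)* This is the block argument of Imry and Ma [20]. Put $n=\lceil36dK^2\rceil$ and root the tree. Repeatedly remove a minimal descendant subtree with at least $n$ vertices. This cuts at most $I/n$ edges and leaves pieces of size at most $dn$. By (13) and (14),

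$$\Psi(G)\ge\frac I{3\sqrt{dn}}-\frac{KI}n\ge\frac I{6\sqrt{dn}}.$$

*(c)* Since $\mathcal E_G\le1$, we may assume that $K$ is large. Let $Q$ be an $\ell\times\ell$ grid. Write $\partial_Q$ for the boundary in $Q$ and $\partial$ for the boundary in $\mathbb Z^2$. For $A\subset Q$ with $|A|\le\ell^2/2$, we have

$$4|A|/\ell\le|\partial A|\le5|\partial_QA|.\tag{20}$$

The first inequality holds because each row and each column meeting $A$ contributes at least two boundary edges.

For the second, each partly filled row contains a horizontal edge of $\partial_QA$. There are at most $\ell/2$ full rows. If one exists, then at least $\ell/2$ columns are partly filled, and each contains a vertical edge of $\partial_QA$. So at most $|\partial_QA|$ rows meet $A$, and the same holds for columns. Each such row or column contributes at most two edges leaving $Q$, which proves (20).

Put $\ell_0=\lceil\exp(c_2K^{4/3})\rceil$, where the absolute constant $c_2$ is small enough that $C_1(\log\ell_0^2)^{3/4}\le K/20$. Suppose $\ell\le\ell_0^2$. By (12), outside an event of probability at most $2e^{-K^2/800}$,

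$$|g(A)|\le K|\partial A|/10\qquad\text{for all }A\subset Q.$$

In that case the mean $\bar g=g(Q)/\ell^2$ satisfies $|\bar g|\le4K/(10\ell)$. By (20),

$$\big|g(A)-\bar g|A|\big|\le K|\partial_QA|$$

when $|A|\le\ell^2/2$. Taking complements extends this to all $A$. By (5), $D_K(g-\bar g\mathbf 1)=0$ on $Q$, so $D_K(g)\le|g(Q)|$. On the exceptional event, use $D_K(g)\le\|g\|_1$ and the Cauchy–Schwarz inequality. This gives

$$\mathcal E_Q(K)\le1/\ell+2e^{-K^2/1600}.$$

If $\ell>\ell_0^2$, tile $Q$ by squares of side $\ell_0$, leaving at most a fraction $2/\ell_0$ of its vertices uncovered. Using flows only inside these squares gives $\mathcal E_Q(K)\le3/\ell_0+2e^{-K^2/1600}$. This proves (c) for square grids.

On a grid-like map, route a grid flow bounded by $K/\kappa$ along the given paths. The resulting flow is bounded by $K$. The remaining areas add at most $\kappa\sqrt I$ to the expected residual.

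*(d)* We use the electrical flow, as in the Poisson-equation approach to matching [21]. Let $\mathcal L$ be the graph Laplacian of $[\ell]^3$. Solve $\mathcal Lu=g-\bar g\mathbf 1$ and put $F_{ij}=u_i-u_j$.

The orthonormal eigenvectors $\psi_k$, $k\in\{0,\dots,\ell-1\}^3$, are proportional to $\prod_{p=1}^3\cos(\pi k_p(x_p-\tfrac12)/\ell)$. Their eigenvalues satisfy

$$\nu_k=\sum_p4\sin^2\frac{\pi k_p}{2\ell}\ge\frac{4|k|^2}{\ell^2}.$$

For each edge $ij$, we have $(\psi_k(i)-\psi_k(j))^2\le8\nu_k/\ell^3$. Hence

$$\operatorname{Var}F_{ij}=\sum_{k\ne0}\frac{(\psi_k(i)-\psi_k(j))^2}{\nu_k^2}\le\frac2\ell\sum_{k\ne0}|k|^{-2}\le14,$$

because at most $7r^2$ vectors $k$ have largest coordinate $r$. Truncating $F$ to $[-K,K]$ gives

$$D_K(g)\le|g([I])|+2\sum_{\text{edges }ij}(|F_{ij}|-K)^+.$$

The Gaussian tail bound completes the proof. ∎

## Appendix F: Proofs of Theorem 3 and Corollary 1

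*Proof of Theorem 3.* For the upper bounds, substitute Proposition 2(a), (c) and (d) in Theorem 1(i).

For the lower bounds, (7) gives $\mathcal E_G(K)\ge\sqrt{2/(\pi I)}$. On planar maps, average this with Theorem 2. On trees, average it with Proposition 2(b). Then apply Theorem 1(ii). For $h\ge h_0$, the term $e^{-\theta h/8}$ is absorbed in both cases.

On cubic grids we use (10) directly. First,

$$\mathbb ED_{2h}(Z)\ge\mathbb E|Z([I])|\ge c\sqrt{Ih}.$$

Put $s=\lceil100/\theta^2\rceil$. If $\ell<s$, this bound suffices. Otherwise the grid contains at least $I/(8s^3)$ disjoint cubes of side $s$. Let $A$ be the union of those cubes in which all $ns^3$ signs defining $Z$ are positive, where $n=\lceil\theta h/4\rceil$.

Each such cube contributes at least $\theta^2hs^3/4-24hs^2\ge h$ to $2Z(A)-4h|\partial A|$. Since $\mathbb EZ([I])=0$, (5) gives

$$\mathbb ED_{2h}(Z)\ge\frac{Ih}{8s^3}\,2^{-ns^3}.$$

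Average the two bounds and substitute in (10). ∎

*Proof of Corollary 1.* The stationary relaxation has value $(Ih)^{-1}(\sum_v\rho_v-\lambda M)$. Every policy makes exactly $M$ visits per slot. By telescoping, its expected cost over $T$ slots equals

$$T\Big(\sum_v\rho_v-\lambda M\Big)+\sum_{v,t}\mathbb E\,\delta_v(S_v(t),a_v(t))$$

up to a term bounded in $T$. This replaces Lemma 1. By complementary slackness, the relaxed rule minimizes $\delta_v(s,\cdot)$, so the other action has reduced cost at least $|\eta_v(s)|$. In Lemma 2, the initial states may now differ, which adds at most $\tau Ih$ to the right side.

Exchanging the occupancies of two sub-areas within reach of each other is a legal move. Since $G$ is connected, finitely many such moves produce the counts $\hat m$. From then on, Proposition 1 applies with constant $m$ and $f_{ii}=m_i$.

Appendix C now applies to the remaining slots. All additional terms are bounded in $T$ and vanish in the long-run average. ∎
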